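\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wh}{\widehat}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Limiting spherical integrals over polynomial slices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Theorems of Sengupta, Peterson--Sengupta and Alam express Gaussian integrals over affine subspaces of finite codimension as limits of integrals over flat slices of $S^{n-1}(\sqrt n)$. We replace the linear equations by $\gamma<\infty$ polynomial equations in infinitely many variables, each with a finite Wiener chaos expansion. The rescaled area measures of the slices converge to the Gaussian surface measure on the regular part of the level set, for every $L^2$ approximation of the equations with bounded degree, if and only if a Gaussian random $\gamma$-sphere almost surely misses the singular part. This condition holds at every level in the affine case, and outside a proper algebraic set of levels whenever the Jacobian is not identically zero. The integrand may be any continuous, polynomially growing function of a Banach-valued Gaussian polynomial. Under an additional rank condition, finite-dimensional distributions converge in total variation.
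\end{abstract}

\maketitle

\section{Introduction}

Gaussian measures have been obtained from spheres of large dimension ever since Maxwell \cite{Maxwell} and Boltzmann \cite{Boltzmann} studied the velocities of the molecules in a gas. A fixed number of coordinates of a uniform point of $S^{n-1}(\sqrt n)$ are asymptotically independent standard Gaussians. Diaconis--Freedman \cite{DF} give the history and sharp quantitative forms of this fact, and Cutland--Ng \cite{CN} treat the corresponding construction of Wiener measure.

Sengupta \cite{Sengupta} showed that if the spheres are first cut by a hyperplane, the limit is the Gaussian Radon transform. Peterson and Sengupta extended this to affine subspaces of finite codimension, first for bounded functions \cite{PS1} and then for functions in $L^q$ with $q>1$ \cite{PS2}. These results assume that the limiting marginal has full support. Alam \cite{Alam} removed that assumption for bounded continuous functions. In all of these theorems the slice is flat, and the integrand depends on finitely many coordinates.

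This paper removes both restrictions. A linear form with square summable coefficients is the degree one case of a polynomial with square summable Hermite coefficients, and we allow equations of any finite degree. The slices are then real algebraic varieties. They may be singular or disconnected, and the rotational symmetry used in the flat case is lost. The limit turns out to be a Gaussian surface measure of the kind constructed by Airault and Malliavin \cite{AM}. We fix some terminology before stating the results.

\subsection{Notation and definitions}
Let $\mu$ be the standard Gaussian product measure on $\R^\N$, and let $\norm{\cdot}_q$ be the norm of $L^q(\mu)$. We write $\pi_{(k)}x=x_{(k)}=(x_1,\dots,x_k)$, and regard functions on $\R^k$ as functions on $\R^\N$. Surface area on a manifold is denoted by $\sigma$, and its normalization to a probability measure by $\bar\sigma$. The total mass of a measure $\rho$ is $|\rho|$. The letter $B$ always denotes a separable Banach space.

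A $B$-valued \emph{Gaussian polynomial} of degree at most $D$ is a limit in $L^2(\mu;B)$ of ordinary $B$-valued polynomials of degree at most $D$, each in finitely many variables. For $B=\R$ these are the elements of the sum of the Wiener chaoses of orders $0,\dots,D$. The \emph{truncation} $G_{(n)}$ of a Gaussian polynomial $G$ is obtained by integrating out $x_{n+1},x_{n+2},\dots$. It is an ordinary polynomial on $\R^n$ of degree at most $D$. By martingale convergence, $G_{(n)}\to G$ almost everywhere and in $L^2$. We always use the version of $G$ that equals $\lim_nG_{(n)}(x)$ where this limit exists, and $0$ elsewhere.

We use three standard facts. The first two follow by passing to the limit in the dimension-free inequalities of \cite{CW}, and the third follows from the Hermite expansion.
\begin{enumerate}[(P1)]
\item If $G$ has degree at most $D$ and $1\le q<\infty$, then $\norm G_q\le C_{D,q}\norm G_2$.
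\item A real Gaussian polynomial that vanishes on a set of positive measure vanishes almost everywhere.
\item The gradient $\nabla P=(\partial_jP)_{j\in\N}$ extends by continuity to real Gaussian polynomials of degree at most $D$. It is an $\ell^2$-valued Gaussian polynomial, and $\norm{\nabla P}_2\le\sqrt D\norm P_2$.
\end{enumerate}
In particular $PQ$ and $\inp{\nabla P}{\nabla Q}$ are Gaussian polynomials, and they depend continuously on $P,Q\in L^2$ when the degrees are bounded.

\begin{definition}
An \emph{approximating sequence} for $G$ is a sequence of ordinary polynomials $G_n\colon\R^n\to B$, of uniformly bounded degree, with $\norm{G_n-G}_2\to0$. The basic example is $G_n=G_{(n)}$.
\end{definition}

Fix $\gamma\ge1$, an $\R^\gamma$-valued Gaussian polynomial $F=(F^{(1)},\dots,F^{(\gamma)})$, an approximating sequence $(F_n)$, and a level $p\in\R^\gamma$. For $n\ge\gamma+2$ consider the slice
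\[
V_n=\{x\in S^{n-1}(\sqrt n):F_n(x)=p\}.
\]
Let $S_{n,p}$ be the set of points of $V_n$ near which $V_n$ is a smooth submanifold of dimension $n-1-\gamma$. If $V_n$ has that dimension, we have discarded only a set of area zero. Define
\[
\rho_{n,p}=\frac{\sigma|_{S_{n,p}}}{\sigma(S^{n-1}(\sqrt n))},
\qquad
J_F=\Big(\det\big(\inp{\nabla F^{(i)}}{\nabla F^{(j)}}\big)_{i,j\le\gamma}\Big)^{1/2}.
\]

To describe the limit, let $X_1,X_2,\dots$ be independent standard Gaussian vectors in $\R^{\gamma+1}$, and put $Xt=(\inp{X_j}{t})_{j\in\N}$. For each $t$ in the unit sphere $S^\gamma$, the point $Xt$ has law $\mu$. We complete the probability space, so that projections of Borel sets, and hence the counts below, are measurable.

\begin{definition}
A Borel set $E\subseteq\R^\N$ is \emph{polar} if almost surely $Xt\notin E$ for all $t\in S^\gamma$. The level $p$ is \emph{admissible} if $\{F=p,\ J_F=0\}$ is polar. The \emph{Gaussian surface measure} at level $p$ is
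\begin{equation}\label{def-rho}
\rho_p(E)=\kappa\,\E\,\#\{t\in S^\gamma:Xt\in E,\ F(Xt)=p,\ J_F(Xt)>0\},
\end{equation}
where $\kappa=\frac12(2\pi)^{-\gamma/2}$.
\end{definition}

Proposition \ref{surface} justifies the last name. At an admissible level, $\rho_p$ is given by the usual expression $J_F\,\delta_p(F)\,\mu$.

\subsection{Description of key results}
Let $u^{(1)},\dots,u^{(\gamma)}\in\ell^2$ be orthonormal. By the \emph{affine case} we mean $F^{(i)}(x)=\sum_ju^{(i)}_jx_j$ and $F_n=F_{(n)}$. Let $\mu_A$ be the Gaussian measure on $\R^k$ with mean $\sum_ip_iu^{(i)}_{(k)}$ and covariance $I_k-\sum_iu^{(i)}_{(k)}(u^{(i)}_{(k)})^T$. The earlier results read as follows (see \cite[Theorem 4.3]{Alam} and \cite[Theorem 2.3]{PS2}).

\begin{theorem}[Alam; Peterson--Sengupta]\label{old}
In the affine case,
\[
\lim_{n\to\infty}\int_{S_{n,p}}f(x_{(k)})\,d\bar\sigma(x)=\int_{\R^k}f\,d\mu_A
\]
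if $f$ is bounded and continuous. If $\mu_A$ has full support, the same holds for Borel $f\in L^q(\mu_A)$ with $q>1$.
\end{theorem}

We say that $f\colon B\to\R$ has \emph{polynomial growth} if $|f(b)|\le C(1+\norm b)^q$ for some $C$ and $q$. Our main result is the following.

\begin{theorem}\label{main}
Let $F$ be an $\R^\gamma$-valued Gaussian polynomial and let $p\in\R^\gamma$. The following are equivalent.
\begin{enumerate}[\rm(a)]
\item The level $p$ is admissible.
\item For every Banach-valued Gaussian polynomial $G$, all approximating sequences $(F_n)$ and $(G_n)$, and every continuous $f$ of polynomial growth,
\begin{equation}\label{limit}
\lim_{n\to\infty}\int f(G_n)\,d\rho_{n,p}=\int f(G)\,d\rho_p.
\end{equation}
\item For every approximating sequence $(F_n)$, we have $|\rho_{n,p}|\to|\rho_p|$.
\end{enumerate}
If these conditions hold and $\rho_p\ne0$, then in the setting of {\rm(b)},
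\begin{equation}\label{means}
\lim_{n\to\infty}\int_{S_{n,p}}f(G_n)\,d\bar\sigma=\frac1{|\rho_p|}\int f(G)\,d\rho_p.
\end{equation}
\end{theorem}

The next result shows that admissibility is the typical situation.

\begin{theorem}\label{levels}
Let $F$ be an $\R^\gamma$-valued Gaussian polynomial.
\begin{enumerate}[\rm(a)]
\item If $\int(|F-p|+J_F)^{-\gamma}\,d\mu<\infty$, then $p$ is admissible. In particular, every level is admissible if $1/J_F\in L^\gamma(\mu)$.
\item Suppose that $J_F$ is not almost everywhere zero. Then the inadmissible levels lie in the zero set of a nonzero polynomial on $\R^\gamma$, so there are finitely many of them when $\gamma=1$. Moreover, for almost every $p$ with respect to the law of $F$, the level $p$ is admissible and $\rho_p\ne0$.
\end{enumerate}
\end{theorem}

Continuity of $f$ cannot be omitted from Theorem \ref{main} (Remark \ref{discontinuous}). It can be omitted under a curved analogue of the full support hypothesis.

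\begin{theorem}\label{borel}
Let $F$ and $G$ be Gaussian polynomials with values in $\R^\gamma$ and $\R^k$, with approximating sequences $(F_n)$ and $(G_n)$. Suppose that $p$ is admissible for $F$ and that $J_{(F,G)}>0$ holds $\rho_p$-almost everywhere. Then the image measures $(G_n)_*\rho_{n,p}$ converge to $G_*\rho_p$ in total variation, and \eqref{limit} holds for every Borel $f$ of polynomial growth.

If $J_{(F,G)}$ is not $\mu$-almost everywhere zero, then both hypotheses hold for all $p$ outside a proper algebraic subset of $\R^\gamma$.
\end{theorem}

In the affine case $J_F=1$, so every level is admissible. With $G=\pi_{(k)}$, Theorem \ref{main} then gives Alam's theorem, and Theorem \ref{borel} gives the theorem of \cite{PS1} (Remark \ref{affine}). The improvement concerns the shape of the slices and the number of variables in the integrand. We do not recover the whole class $L^q(\mu_A)$ of \cite{PS2}, and we do not estimate rates of convergence.

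Our method has several precedents. Taylor and Adler \cite{TA} combined integral geometry on $S^{n-1}(\sqrt n)$ with the Gaussian limit, and computed limiting areas and curvature integrals for curved sets defined by a fixed finite number of coordinates. Taylor and Vadlamani \cite{TV} extended the resulting Gaussian formulas to certain smooth nondegenerate Wiener functionals. Kane \cite{Kane} bounded the Gaussian area of an algebraic hypersurface by counting zeros on a random circle, and we use the same idea to obtain uniform integrability. Lemma \ref{transversal} is a statement of Bulinskaya type (see \cite{AW}). Theorem \ref{borel} is an analogue on level sets of a theorem of Nourdin, Nualart and Poly \cite{NNP} about laws under $\mu$. Regarding Theorem \ref{levels}(b), recall that Sard's theorem can fail for polynomials on Hilbert space (see \cite{LRT}).

The argument has the following steps.
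\begin{enumerate}[(i)]
\item In Section 2 we couple a random great $\gamma$-sphere of $S^{n-1}(\sqrt n)$ with $t\mapsto Xt$, so that the restrictions of approximating polynomials converge.
\item In Section 3 we write surface integrals as expected sums over boundedly many zeros. We then identify $\rho_p$ and prove Theorem \ref{levels}.
\item In Section 4 we pass to the limit in these sums and prove Theorem \ref{main}.
\item In Section 5 we slice a second time, by $G$, and prove Theorem \ref{borel}.
\end{enumerate}
Two algebraic results are proved in the appendices. The first controls the exceptional levels, and the second gives the necessity of admissibility.

\section{Evaluating polynomials on random great spheres}

We will repeatedly use \emph{interpolation}. If $\mathcal Q$ is a finite-dimensional space of real functions on a set, there are points $t_1,\dots,t_M$ and functions $\ell_1,\dots,\ell_M\in\mathcal Q$ such that
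\begin{equation}\label{interpolation}
\phi=\sum_{i\le M}\ell_i\,\phi(t_i)\qquad\text{for all }\phi\in\mathcal Q\otimes B.
\end{equation}
Indeed, the point evaluations span the dual of $\mathcal Q$. If $\mathcal Q$ consists of continuous functions, the $t_i$ may be taken from any dense subset. We write $\mathcal Q_D(B)$ for the space of restrictions to $S^\gamma$ of $B$-valued polynomials of degree at most $D$. By \eqref{interpolation}, convergence in $\mathcal Q_D(B)$ at finitely many suitable points implies convergence in $C^1$.

The first lemma compares spherical and Gaussian norms, uniformly in the dimension.

\begin{lemma}\label{comparison}
For $n\ge1$, $q\ge1$, and every polynomial $P\colon\R^n\to B$ of degree at most $D$,
\[
\int_{S^{n-1}(\sqrt n)}\norm P^q\,d\bar\sigma\le C_D^q\int\norm P^q\,d\mu .
\]
\end{lemma}

\begin{proof}
Write a standard Gaussian vector in $\R^n$ as $\xi=(1+U/\sqrt n)\theta$, where $U=|\xi|-\sqrt n$, and $\theta$ is uniform on $S^{n-1}(\sqrt n)$ and independent of $U$. For $0\le i\le D$, the probability that $U\in[2i,2i+1]$ is positive for every $n$. It has a positive limit, since $U$ converges in law to $N(0,\frac12)$. Hence it is at least some $c_D>0$.

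Let $\phi\colon\R\to B$ be a polynomial of degree at most $D$, and let $s_i$ minimize $\norm\phi$ on $[2i,2i+1]$. Then $\norm{\phi(s_i)}\le c_D^{-1}\E\norm{\phi(U)}$. The $s_i$ lie in $[0,2D+1]$ and are at least $1$ apart, so Lagrange's formula gives $\norm{\phi(0)}\le C_D\E\norm{\phi(U)}$. Apply this for fixed $\theta$ to $\phi(s)=P((1+s/\sqrt n)\theta)$, use Jensen's inequality, and integrate over $\theta$.
\end{proof}

For $n\ge\gamma+2$, let $X_{(n)}$ be the matrix with rows $X_1,\dots,X_n$, and set
\[
Y_n=X_{(n)}\big(\tfrac1nX_{(n)}^TX_{(n)}\big)^{-1/2}.
\]
Then $Y_n/\sqrt n$ is an isometry of $\R^{\gamma+1}$ into $\R^n$ whose law is invariant under $O(n)$. Thus $t\mapsto Y_nt$ parametrizes a uniformly distributed great $\gamma$-sphere of $S^{n-1}(\sqrt n)$. By the law of large numbers, the $j$th row of $Y_n$ tends almost surely to $X_j$ for each $j$. For a function $G$ on $\R^\N$ we write
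\[
\wh G(t)=G(Xt),\qquad t\in S^\gamma.
\]

\begin{lemma}\label{coupling}
Let $G$ be a $B$-valued Gaussian polynomial with approximating sequence $(G_n)$, all of degree at most $D$, and let $1\le q<\infty$.
\begin{enumerate}[\rm(a)]
\item Almost surely, $G_{(m)}(Xt)$ converges for all $t\in S^\gamma$, and $\wh G\in\mathcal Q_D(B)$. Moreover $\E\norm{\wh G}_{C^1}^q\le C_{D,q,\gamma}\norm G_2^q$.
\item We have $\E\norm{G_n\circ Y_n-\wh G}_{C^1(S^\gamma)}^q\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $t$ the point $Xt$ has law $\mu$, so $G_{(m)}(Xt)$ converges almost surely. Part (a) follows from \eqref{interpolation} and (P1).

For (b) it is likewise enough to treat a fixed $t$. For $m\le n$, Lemma \ref{comparison} gives
\begin{align*}
\big(\E\norm{G_n(Y_nt)-G(Xt)}^q\big)^{1/q}\le{}&C_D\norm{G_n-G_{(m)}}_q+\norm{G_{(m)}-G}_q\\
&+\big(\E\norm{G_{(m)}(Y_nt)-G_{(m)}(Xt)}^q\big)^{1/q}.
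\end{align*}
As $n\to\infty$, the difference in the last term tends to zero almost surely, and it is bounded in $L^{2q}$ by Lemma \ref{comparison}. So that term tends to zero. By (P1), the upper limit of the left side is at most $(C_D+1)\norm{G-G_{(m)}}_q$, which tends to zero as $m\to\infty$.
\end{proof}

Since $\wh G$ is continuous, an identity between continuous functions of finitely many Gaussian polynomials that holds $\mu$-almost everywhere also holds, almost surely, at all the points $Xt$. We use this without further comment.

\begin{lemma}\label{chain}
Let $P$ be a real Gaussian polynomial. Almost surely, for all $t\in S^\gamma$ and all $v\perp t$,
\begin{equation}\label{chain-eq}
d\wh P(t)v=\sum_{j=1}^\infty\wh{\partial_jP}(t)\,\inp{X_j}{v}.
\end{equation}
The partial sums converge within a finite-dimensional space of polynomial functions on the set of such pairs $(t,v)$.
\end{lemma}

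\begin{proof}
Fix $(t,v)$. The sequences $Xt$ and $Xv$ are independent. Given $Xt$, the series therefore consists of independent centered Gaussians with total variance $|v|^2|\nabla P(Xt)|^2$. It converges almost surely, and its sum has $L^2$ norm $|v|\norm{\nabla P}_2$. For $P_{(m)}$ in place of $P$, \eqref{chain-eq} is the ordinary chain rule. Both sides converge in $L^2$ as $m\to\infty$, by (P3) and Lemma \ref{coupling}(a). So \eqref{chain-eq} holds almost surely for this pair. The left side and all the partial sums are polynomial functions of $(t,v)$ of bounded degree, and interpolation finishes the proof.
\end{proof}

\begin{lemma}\label{transversal}
Let $K$ be an $\R^r$-valued Gaussian polynomial with $r\le\gamma$, and let $y\in\R^r$. Almost surely, at every $t$ with $\wh K(t)=y$, the differential $d\wh K(t)$ is onto if and only if $J_K(Xt)>0$.
\end{lemma}

\begin{proof}
If $J_K(Xt)=0$, the vectors $\nabla K^{(i)}(Xt)$ are linearly dependent. By \eqref{chain-eq}, so are the differentials $d\wh K^{(i)}(t)$.

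If $J_K(Xt)>0$, the matrix $(\partial_jK^{(i)}(Xt))_{i\le r,\,j\le m}$ has rank $r$ for some $m$. It suffices to treat each $m$ separately. Write $X=(A,X')$, where $A$ consists of the first $m$ rows. By Lemma \ref{coupling}(a) and Fubini's theorem, for almost every $X'$ the functions $K_{(n)}(At,X't)$ converge for almost every $A$ and all $t$. Fix such an $X'$. These are polynomial functions of $(A,t)$ of bounded degree. By interpolation they converge everywhere, together with their derivatives, to the polynomial function
\[
\Lambda(A,t)=K(At,X't).
\]
For $j\le m\le n$ we have $\partial_j(K_{(n)})=(\partial_jK)_{(n)}$. So the derivative of $\Lambda$ with respect to $A$ in the direction $e_jt^T$ is $\partial_jK(At,X't)$. Hence $\Lambda$ is a submersion on the open set $O$ of pairs $(A,t)$ where the above matrix has rank $r$.

By Sard's theorem, almost every $A$ is a regular value of the projection $(A,t)\mapsto A$ on the manifold $O\cap\Lambda^{-1}(y)$. For such $A$, the differential of $\Lambda(A,\cdot)$ is onto at every $t$ with $(A,t)\in O\cap\Lambda^{-1}(y)$. Another use of Fubini's theorem completes the proof.
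\end{proof}

\section{A counting formula and integrating on Gaussian level sets}

This section expresses $\rho_{n,p}$ and $\rho_p$ through the zeros of polynomial maps $S^\gamma\to\R^\gamma$. A zero is \emph{nondegenerate} if the differential there is invertible. We quote two classical results.

\begin{theorem}[Crofton--Poincar\'e formula; {\cite[3.2.48]{Federer}, \cite{Howard}}]\label{crofton}
If $M\subseteq S^{n-1}(\sqrt n)$ is a smooth submanifold of codimension $\gamma$ and $g\ge0$ is Borel, then
\[
\E\sum_{t\in S^\gamma:\,Y_nt\in M}g(Y_nt)=\frac{2}{\sigma(S^{n-1-\gamma}(\sqrt n))}\int_Mg\,d\sigma.
\]
\end{theorem}

\begin{theorem}[Milnor \cite{Milnor}]\label{milnor}
For $D\ge2$, the common zero set on $S^\gamma$ of finitely many polynomials of degree at most $D$ has at most $N=D(2D-1)^\gamma$ connected components.
\end{theorem}

Let $T_n=\{t\in S^\gamma:Y_nt\in S_{n,p}\}$. This set contains every nondegenerate zero $t$ of $F_n\circ Y_n-p$, because the restriction of $F_n$ to $S^{n-1}(\sqrt n)$ is a submersion at $Y_nt$. Also, $S_{n,p}$ is a countable union of relatively open subsets of $V_n$ with finite area. By Theorem \ref{crofton}, the random great sphere almost surely meets each of them in a finite set. Hence $T_n$ almost surely consists of isolated zeros, and $\#T_n\le N$, with $N$ independent of $n$ and $p$.

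Let $T$ be the set of nondegenerate zeros of $\wh F-p$, so that $\#T\le N$ as well. Theorem \ref{crofton}, the definition \eqref{def-rho} and Lemma \ref{transversal} give
\begin{equation}\label{counts}
\int g\,d\rho_{n,p}=\kappa_n\,\E\sum_{t\in T_n}g(Y_nt),
\qquad
\int g\,d\rho_p=\kappa\,\E\sum_{t\in T}g(Xt),
\end{equation}
where
\[
\kappa_n=\frac{\sigma(S^{n-1-\gamma}(\sqrt n))}{2\sigma(S^{n-1}(\sqrt n))}
=\frac{\Gamma(n/2)}{2(\pi n)^{\gamma/2}\,\Gamma((n-\gamma)/2)}\longrightarrow\kappa.
\]
In particular, the masses $|\rho_{n,p}|$ and $|\rho_p|$ are bounded uniformly in $n$ and $p$.

\subsection{Effect of a small perturbation on a sum over zeros}

\begin{lemma}\label{zeros}
Let $\phi_n\to\phi$ in $\mathcal Q_D(\R^\gamma)$, and let $g_n\to g$ in $C(S^\gamma)$. Let $Z$ be the set of nondegenerate zeros of $\phi$. Let $Z_n$ be a set of isolated zeros of $\phi_n$ that contains all the nondegenerate ones.
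\begin{enumerate}[\rm(a)]
\item Each point of $Z$ is a limit of nondegenerate zeros of the $\phi_n$. If $g_n\ge0$, then $\liminf_n\sum_{Z_n}g_n\ge\sum_Zg$.
\item If $g$ vanishes at every degenerate zero of $\phi$, then $\sum_{Z_n}g_n\to\sum_Zg$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $Z$ is finite by Theorem \ref{milnor}. By the implicit function theorem, the points $t\in Z$ have disjoint open neighborhoods $O_t$ such that, for large $n$, the map $\phi_n$ has exactly one zero in $O_t$. This zero is nondegenerate and converges to $t$. This proves (a).

At most $N$ points of $Z_n$ lie outside $\bigcup_tO_t$. Every limit point of such points is a zero of $\phi$ outside $Z$, hence a degenerate zero. Under the hypothesis of (b), their total contribution therefore tends to zero.
\end{proof}

\subsection{Some properties of the surface measure}

\begin{proposition}\label{surface}
For every Borel function $g\ge0$ on $\R^\N$,
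\begin{equation}\label{coarea}
\int_{\R^\gamma}\int g\,d\rho_p\,dp=\int gJ_F\,d\mu.
\end{equation}
If $p$ is admissible, $G$ is a $B$-valued Gaussian polynomial, and $f$ is continuous with polynomial growth, then
\begin{equation}\label{thin}
\int f(G)\,d\rho_p=\lim_{\varepsilon\downarrow0}\frac1{\omega_\gamma\varepsilon^\gamma}\int_{\{|F-p|<\varepsilon\}}f(G)J_F\,d\mu,
\end{equation}
where $\omega_\gamma$ is the volume of the unit ball of $\R^\gamma$.
\end{proposition}

\begin{proof}
By \eqref{counts} and the area formula for $\wh F$, the left side of \eqref{coarea} equals
\[
\kappa\int_{S^\gamma}\E\big[g(Xt)\,|\det d\wh F(t)|\big]\,d\sigma(t).
\]
Fix $t$ and an orthonormal basis of $t^\perp$. By \eqref{chain-eq}, given $Xt$, the columns of $d\wh F(t)$ are independent centered Gaussian vectors whose covariance is the Gram matrix of the $\nabla F^{(i)}(Xt)$. The conditional mean of $|\det d\wh F(t)|$ is thus $m_\gamma J_F(Xt)$, where $m_\gamma$ is the mean absolute determinant of a standard Gaussian $\gamma\times\gamma$ matrix. By Gram--Schmidt, that absolute determinant is a product of independent $\chi$ variables with $1,\dots,\gamma$ degrees of freedom. Hence
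\[
m_\gamma=\frac{2^{\gamma/2}\,\Gamma(\frac{\gamma+1}2)}{\sqrt\pi},
\qquad
m_\gamma\,\sigma(S^\gamma)=2(2\pi)^{\gamma/2}=\frac1\kappa.
\]
This proves \eqref{coarea}.

If $p$ is admissible, Lemma \ref{transversal} shows that $\wh F-p$ almost surely has no degenerate zero. For $p_n\to p$, apply Lemma \ref{zeros}(b) with $\phi_n=\wh F-p_n$ and $g_n=f\circ\wh G$. The sums are bounded by $N\sup|f\circ\wh G|$, which is integrable by Lemma \ref{coupling}(a). So $y\mapsto\int f(G)\,d\rho_y$ is continuous at $p$. Since $\rho_y$ is carried by $\{F=y\}$, \eqref{thin} follows from \eqref{coarea}.
\end{proof}

\subsection{Locating the admissible levels}

\begin{proof}[Proof of Theorem \ref{levels}]
(a) Put $w(t)=|\wh F(t)-p|+J_F(Xt)$. By the hypothesis and Fubini's theorem, $\int_{S^\gamma}w^{-\gamma}\,d\sigma<\infty$ almost surely. Suppose that $w(t_0)=0$. The function $t\mapsto J_F(Xt)^2$ is smooth and nonnegative, so it is $O(|t-t_0|^2)$. Hence $w(t)=O(|t-t_0|)$, and the integral diverges. Thus $w$ almost surely has no zero.

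(b) The first assertion is Proposition \ref{algebraic} with $H=J_F^2$. Let $R$ be the polynomial it provides, and let $E$ be the set of $p$ with $R(p)=0$ or $\rho_p=0$. This set is closed, since $p\mapsto|\rho_p|$ is lower semicontinuous by Lemma \ref{zeros}(a) and Fatou's lemma. By \eqref{coarea},
\[
\int_{\{F\in E\}}J_F\,d\mu=\int_E|\rho_p|\,dp=0.
\]
By (P2) we have $J_F>0$ almost everywhere, so $\mu(F\in E)=0$.
\end{proof}

\section{Integrating continuous functions over polynomial slices}

We begin with a statement that holds at every level, admissible or not.

\begin{proposition}\label{core}
Let $F$ and $G$ be Gaussian polynomials with values in $\R^\gamma$ and $B$, with approximating sequences $(F_n)$ and $(G_n)$. Let $p\in\R^\gamma$, and let $f\colon B\to\R$ be continuous with polynomial growth.
\begin{enumerate}[\rm(a)]
\item If $f\ge0$, then $\liminf_n\int f(G_n)\,d\rho_{n,p}\ge\int f(G)\,d\rho_p$.
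\item If $\{F=p,\ J_F=0,\ f(G)\ne0\}$ is polar, then \eqref{limit} holds.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma \ref{coupling}(b), every subsequence has a further subsequence along which, almost surely,
\[
F_n\circ Y_n\to\wh F\quad\text{and}\quad G_n\circ Y_n\to\wh G\qquad\text{in }C^1(S^\gamma).
\]
It suffices to argue along such a subsequence. Since $S^\gamma$ is compact and $f$ is continuous, $g_n=f\circ G_n\circ Y_n$ converges uniformly to $g=f\circ\wh G$. We apply Lemma \ref{zeros} with $\phi_n=F_n\circ Y_n-p$ and $Z_n=T_n$. Part (a) follows from Lemma \ref{zeros}(a), \eqref{counts} and Fatou's lemma.

For (b), Lemma \ref{transversal} shows that almost surely $J_F(Xt)=0$ at each degenerate zero $t$ of $\wh F-p$. By the hypothesis, $g$ vanishes at all these zeros. So $\sum_{T_n}g_n\to\sum_Tg$ almost surely. Moreover,
\[
\Big|\sum_{T_n}g_n\Big|\le NC\big(1+\sup_{S^\gamma}\norm{G_n\circ Y_n}\big)^q,
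\]
and the right side is bounded in $L^2$ by Lemma \ref{coupling}. The expectations therefore converge, and \eqref{counts} gives \eqref{limit}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Proposition \ref{core}(b) shows that (a) implies (b). Taking $f=1$ shows that (b) implies (c), and dividing by the masses gives \eqref{means}.

Suppose now that $p$ is not admissible. We construct an approximating sequence whose slices have too much area. Apply Theorem \ref{equations} to $P=|F-p|^2+J_F^2$. It gives an $\R^\gamma$-valued Gaussian polynomial $K$ and an event $\Omega_0$, of probability $\delta>0$, on which some $t_0\in S^\gamma$ satisfies
\[
\wh F(t_0)=p,\qquad J_F(Xt_0)=0,\qquad\wh K(t_0)=0,\qquad J_K(Xt_0)>0.
\]
By Lemma \ref{transversal}, we may assume that $t_0\notin T$ and that $d\wh K(t_0)$ is invertible.

For $l\in\N$, let $N_l$ be the number of nondegenerate zeros of $\wh F+l^{-1}\wh K-p$. By Lemma \ref{zeros}(a), for large $l$ there are $\#T$ such zeros that converge to the points of $T$. On $\Omega_0$, the point $t_0$ is a further zero. It is nondegenerate for all large $l$, because
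\[
s\longmapsto\det\big(d\wh F(t_0)+s\,d\wh K(t_0)\big)
\]
is a nonzero polynomial. Hence $\liminf_lN_l\ge\#T+\mathbf 1_{\Omega_0}$ almost surely. The Gaussian surface measure of $F+l^{-1}K$ at level $p$ has mass $M_l=\kappa\,\E N_l$, and Fatou's lemma gives
\[
\liminf_lM_l\ge|\rho_p|+\kappa\delta.
\]

By Proposition \ref{core}(a), there are $n_1<n_2<\cdots$ such that, for $n\ge n_l$, the slice measure of $F_{(n)}+l^{-1}K_{(n)}$ at level $p$ has mass at least $M_l-1/l$. Put
\[
F_n=F_{(n)}+l^{-1}K_{(n)}\qquad\text{for }n_l\le n<n_{l+1}.
\]
This is an approximating sequence for $F$, with degrees at most $\max(\deg F,\deg K)$. It satisfies $\liminf_n|\rho_{n,p}|\ge|\rho_p|+\kappa\delta$, so (c) fails.
\end{proof}

\begin{remark}[Flat slices]\label{affine}
In the affine case, $F$ is a standard Gaussian vector and $J_F=1$. The vector $x_{(k)}-\sum_iF^{(i)}(x)u^{(i)}_{(k)}$ is centered Gaussian, is independent of $F$, and has the same covariance as $\mu_A$. So \eqref{thin} gives
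\[
(\pi_{(k)})_*\rho_p=(2\pi)^{-\gamma/2}e^{-|p|^2/2}\,\mu_A,
\]
and \eqref{means} contains Alam's theorem. Also, $J_{(F,\pi_{(k)})}^2$ is the determinant of the covariance of $\mu_A$. For $G=\pi_{(k)}$, the rank hypothesis of Theorem \ref{borel} is therefore exactly the full support hypothesis of \cite{PS1}.
\end{remark}

\begin{remark}[Curved slices]
Let $F=\sum_j\lambda_j(x_j^2-1)$, where $\lambda\in\ell^2$ and $\lambda_1\lambda_2\ne0$. Then $J_F\ge c(x_1^2+x_2^2)^{1/2}$, so every level is admissible by Theorem \ref{levels}(a).

For a second class of examples, suppose that $b_1,b_2,\dots$ span a dense subspace of $B$ and that $W=\sum_jx_jb_j$ converges in $L^2(\mu;B)$. The Schauder expansion of Brownian motion is of this form. Let $\Pi\colon B\to\R^\gamma$ be a continuous polynomial. By (P1), $\Pi(W_{(n)})$ is an approximating sequence for $F=\Pi(W)$, and $\partial_jF=d\Pi(W)b_j$. Hence every regular value of $\Pi$ is admissible. With $G=W$, Theorem \ref{main} then applies to bounded continuous functionals of the whole path.
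\end{remark}

\begin{remark}[An exceptional level]
At an inadmissible level the spherical means may have no limit, even for the truncations $F_{(n)}$. Let
\[
U=\sum_{j\ge3}2^{-j}x_j,\qquad V=\sum_{j\ge3}(-2)^{-j}x_j,\qquad F=\big(x_2(x_1^2+UV),\,U\big).
\]
At $p=0$ the slice is given by $U_{(n)}=0$ and $x_2(x_1^2+\varepsilon_n)=0$, where $\varepsilon_n=\sum_{j>n}(-4)^{-j}$. For odd $n$ we have $\varepsilon_n>0$, and the mean of $x_2^2$ over the slice is $0$. For even $n$ we have $\varepsilon_n<0$, and the slice is a union of three spheres of asymptotically equal area. Along even $n$, the mean of $x_2^2$ tends to $2/3$.
\end{remark}

\section{Integrating Borel functions over polynomial slices}

The density of $(G_n)_*\rho_{n,p}$ at $z$ can be computed on the smaller slice where $F_n=p$ and $G_n=z$. We apply Proposition \ref{core} to these slices, after cutting off the points at which the Jacobians are small.

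\begin{proof}[Proof of Theorem \ref{borel}]
We first compare gradients on the sphere with full gradients. If $Q$ is a real polynomial on $\R^n$ of degree at most $D$, then (P1) and (P3) give
\[
\norm{n^{-1/2}\inp{x_{(n)}}{\nabla Q}}_2\le\norm{n^{-1/2}x_{(n)}}_4\,\norm{\nabla Q}_4\le C_D\norm Q_2.
\]
Let $(P_n)$ approximate a real Gaussian polynomial $P$. Take $Q=P_n-P_{(m)}$, and let $n\to\infty$ and then $m\to\infty$. We obtain $n^{-1/2}\inp{x_{(n)}}{\nabla P_n}\to0$ in $L^2$. If $(P_n')$ approximates $P'$, it follows that
\begin{equation}\label{tangential}
\inp{\nabla P_n}{\nabla P'_n}-\tfrac1n\inp{x_{(n)}}{\nabla P_n}\inp{x_{(n)}}{\nabla P'_n}
\end{equation}
is an approximating sequence for $\inp{\nabla P}{\nabla P'}$. On $S^{n-1}(\sqrt n)$, the expression \eqref{tangential} is the inner product of the tangential gradients. Let $a_n$ and $b_n$ be the determinants of the matrices of these expressions for the components of $F_n$ and of $(F_n,G_n)$, respectively. They are approximating sequences for $a=J_F^2$ and $b=J_{(F,G)}^2$. On the manifold $V_n\cap\{a_n>0\}$, the Jacobian of $G_n$ is $\sqrt{b_n/a_n}$, by the Schur complement formula.

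Let $\chi\colon\R^2\to[0,1]$ be continuous with compact support in $(0,\infty)^2$. Put $\psi(r,s)=\chi(r,s)\sqrt{r/s}$ on $(0,\infty)^2$, and $\psi=0$ elsewhere. Let $\tilde\rho_{n,z}$ be the slice measure of $(F_n,G_n)$ at the level $(p,z)$. By the coarea formula, the measure $\nu_n=(G_n)_*\big(\chi(a_n,b_n)\rho_{n,p}\big)$ has the Lebesgue density
\[
h_n(z)=\int\psi(a_n,b_n)\,d\tilde\rho_{n,z}.
\]
These densities are bounded uniformly in $n$ and $z$, by \eqref{counts} in codimension $\gamma+k$. Since $\psi(r,0)=0$, Proposition \ref{core}(b) applies to $(F,G)$ at every level. Hence $h_n(z)$ converges to some $h(z)$ for every $z$, and $h_n\to h$ locally in $L^1$.

By Theorem \ref{main}, applied to the Gaussian polynomial $(G,a,b)$, the measures $\nu_n$ converge weakly to $\nu=G_*\big(\chi(a,b)\rho_p\big)$. So $\nu$ has density $h$, and $\int h_n\to\int h$. Scheff\'e's lemma now shows that $\nu_n\to\nu$ in total variation. Theorem \ref{main} also gives the limit of the discarded mass $\int(1-\chi(a_n,b_n))\,d\rho_{n,p}$. Therefore
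\[
\limsup_n\norm{(G_n)_*\rho_{n,p}-G_*\rho_p}_{\mathrm{TV}}\le2\int\big(1-\chi(a,b)\big)\,d\rho_p.
\]
Both $a$ and $b$ are positive $\rho_p$-almost everywhere, so the right side can be made arbitrarily small by the choice of $\chi$.

By Theorem \ref{main}, each moment of $(G_n)_*\rho_{n,p}$ is bounded in $n$. Truncating $f$ to a large ball therefore gives \eqref{limit} for every Borel $f$ of polynomial growth.

Finally, suppose that $b$ is not almost everywhere zero. By Proposition \ref{algebraic}, the set $\{F=p,\ J_{(F,G)}=0\}$ is polar for all $p$ outside a proper algebraic set. Since $J_F=0$ implies $J_{(F,G)}=0$, and polar sets are $\rho_p$-null, both hypotheses hold for these $p$.
\end{proof}

\begin{remark}\label{discontinuous}
The rank hypothesis cannot be dropped. Let $U=\sum_{j\ge3}2^{-j}x_j$ and $F=(x_1-U^2,\,U)$. Then $J_F$ is a positive constant, so every level is admissible. On the slice $F_{(n)}=0$ we have $x_1=\sum_{j>n}4^{-j}>0$. The limit $\rho_0$ has mass $1/(2\pi)$ and is carried by $\{x_1=0\}$. So \eqref{limit} fails for $G=G_n=x_1$ and $f=\mathbf 1_{\{0\}}$.
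\end{remark}

\appendix

\section{A result on exceptional levels}

We use the following facts about semialgebraic sets \cite[Sections 2.2, 2.8 and 9.3]{BCR}. A polynomial image of such a set is semialgebraic, and its dimension is no larger. If a projection has fibers of dimension at most $d$, the dimension of the set exceeds that of its image by at most $d$. A semialgebraic set has the same dimension as its Zariski closure.

\begin{proposition}\label{algebraic}
Let $F$ be an $\R^\gamma$-valued Gaussian polynomial, and let $H$ be a real Gaussian polynomial that is not almost everywhere zero. There is a nonzero polynomial $R$ on $\R^\gamma$ such that $\{F=p,\ H=0\}$ is polar whenever $R(p)\ne0$.
\end{proposition}

\begin{proof}
Let $D$ bound the degrees of $F$ and $H$. Regard $\zeta=(\wh F,\wh H)$ as a random element of the finite-dimensional space $\mathcal E=\mathcal Q_D(\R^\gamma)\times\mathcal Q_D(\R)$. By \eqref{interpolation}, its coordinates are Gaussian polynomials in the entries of $X$.

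The polynomials $Q$ on $\mathcal E$ with $Q(\zeta)=0$ almost surely form an ideal. Let $Z$ be its zero set. The ideal is finitely generated, so $\zeta\in Z$ almost surely. By (P2),
\begin{equation}\label{dichotomy}
Q|_Z\not\equiv0\quad\Longrightarrow\quad Q(\zeta)\ne0\text{ almost surely.}
\end{equation}

Consider the semialgebraic set
\[
\Sigma=\big\{((\phi,\eta),p)\in Z\times\R^\gamma:\eta\not\equiv0,\ p\in\phi(\eta^{-1}(0))\big\}.
\]
A nonzero polynomial function $\eta$ on the connected analytic manifold $S^\gamma$ has a zero set of dimension at most $\gamma-1$. So the fibers of $\Sigma$ over $Z$ have dimension at most $\gamma-1$, and $\dim\Sigma<\dim(Z\times\R^\gamma)$. Consequently there are a polynomial $Q$ on $\mathcal E\times\R^\gamma$ that vanishes on $\Sigma$, and a point $(z_0,p_0)\in Z\times\R^\gamma$ with $Q(z_0,p_0)\ne0$.

Put $R(p)=Q(z_0,p)$. If $R(p)\ne0$, then \eqref{dichotomy} applies to $Q(\cdot,p)$, so $(\zeta,p)\notin\Sigma$ almost surely. By (P2), $\wh H\not\equiv0$ almost surely. Hence almost surely no $t$ satisfies both $\wh F(t)=p$ and $\wh H(t)=0$.
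\end{proof}

\section{Working with algebraic sets that are not polar}

The next theorem says that if an algebraic set is not polar, then some nonpolar part of it satisfies $\gamma$ polynomial equations with independent gradients. As in the classical construction of smooth points of a variety, the equations are found by repeated differentiation.

\begin{theorem}\label{equations}
Let $P$ be a real Gaussian polynomial such that $\{P=0\}$ is not polar. Then there is an $\R^\gamma$-valued Gaussian polynomial $K$ such that $\{P=0,\ K=0,\ J_K>0\}$ is not polar.
\end{theorem}

\begin{proof}
Let $\mathcal A$ be the ring generated over $\mathbb Z$ by $P$, its iterated partial derivatives, and the coordinates $x_j$. It is countable and closed under each $\partial_j$. Almost surely, all of the following hold:
\begin{enumerate}[(i)]
\item $Q\mapsto\wh Q$ is a ring homomorphism on $\mathcal A$, and the conclusion of Lemma \ref{chain} holds for every $Q\in\mathcal A$;
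\item the conclusion of Lemma \ref{transversal} holds with $y=0$ for every $K\in\mathcal A^r$, $r\le\gamma$;
\item the vectors $X_j$ are dense in $\R^{\gamma+1}$.
\end{enumerate}
Fix such an outcome for which $Z=\wh P^{-1}(0)$ is nonempty. We will find $t_0\in Z$ and $K\in\mathcal A^\gamma$ with $\wh K(t_0)=0$ and $J_K(Xt_0)>0$. This suffices, because these outcomes have positive probability and $\mathcal A^\gamma$ is countable.

\emph{Step 1: choosing $t_0$.} For finite $E\subseteq\N$, let $L_E\subseteq\R^{\gamma+1}$ be the orthogonal complement of $\{X_j:j\in E\}$. Among the sets $E$ with $Z\cap L_E\ne\emptyset$, choose one for which $\dim L_E$ is least. Suppose that a connected component of $Z\cap L_E$ contains two points $t\ne t'$. By (iii), there is $j$ with $\inp{X_j}{t}>0>\inp{X_j}{t'}$. Then $L_{E\cup\{j\}}$ is smaller than $L_E$, and it meets $Z$ by connectedness. This contradicts the choice of $E$.

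So the components are points, and $Z\cap L_E$ is finite by Theorem \ref{milnor}. Choose $t_0$ in this set. It is an isolated zero of $\wh{P_0}$, where
\[
P_0=P^2+\sum_{j\in E}x_j^2\in\mathcal A.
\]

\emph{Step 2: choosing $K$.} Let $\mathcal I=\{Q\in\mathcal A:\wh Q(t_0)=0\}$. It remains to show that the vectors $\nabla Q(Xt_0)$, $Q\in\mathcal I$, span a subspace of $\ell^2$ of dimension at least $\gamma$.

Suppose that the dimension is $r<\gamma$. Choose $K_1,\dots,K_r\in\mathcal I$ whose gradients at $Xt_0$ form a basis of the span. Choose indices $j_1,\dots,j_r$ such that $\Delta=\det(\partial_{j_l}K_i)_{i,l\le r}$ satisfies $\wh\Delta(t_0)\ne0$. If $r=0$, put $\Delta=1$.

For $Q\in\mathcal I$ and $j\in\N$, let $\mathcal L_jQ\in\mathcal A$ be the Jacobian determinant of $(K_1,\dots,K_r,Q)$ with respect to $(x_{j_1},\dots,x_{j_r},x_j)$. The $r+1$ gradients are linearly dependent at $Xt_0$, so $\mathcal L_jQ\in\mathcal I$. Expansion along the last column gives
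\[
\mathcal L_jQ=\Delta\,\partial_jQ+\sum_{i\le r}C_i\,\partial_jK_i,
\]
where the cofactors $C_i\in\mathcal A$ do not depend on $j$. By Lemma \ref{chain}, for $v\perp t$,
\begin{equation}\label{minors}
\wh\Delta(t)\,d\wh Q(t)v+\sum_{i\le r}\wh{C_i}(t)\,d\wh{K_i}(t)v=\sum_{j=1}^\infty\wh{\mathcal L_jQ}(t)\,\inp{X_j}{v},
\end{equation}
and the series converges in a finite-dimensional space of polynomial functions of $(t,v)$.

By (ii), the common zero set of the $\wh{K_i}$ is, near $t_0$, an analytic manifold of dimension $\gamma-r\ge1$. Let $c(s)$ be an analytic arc in it with $c(0)=t_0$ and $c'(0)\ne0$. Choose $Q\in\mathcal I$ for which the order $m$ of vanishing of $\wh Q\circ c$ at $0$ is least. We have $m\ge1$. Also $m<\infty$, because $P_0\in\mathcal I$ and $t_0$ is an isolated zero of $\wh{P_0}$.

Put $(t,v)=(c(s),c'(s))$ in \eqref{minors}. The left side becomes $\wh\Delta(c(s))\,(\wh Q\circ c)'(s)$, whose Taylor coefficient of order $m-1$ at $0$ is nonzero. Every term on the right vanishes to order at least $m$, since $\mathcal L_jQ\in\mathcal I$. The Taylor coefficient of order $m-1$ is a linear functional on the finite-dimensional space in which the series converges, so it vanishes on the sum as well. This contradiction completes the proof.
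\end{proof}

\end{document}
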